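# Finding a Stable Component Is PSPACE-Complete for Piecewise Linear Circuits and Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Let f be a continuous piecewise linear map of a cube into itself, given by a circuit. An odd number of the components of its fixed point set have odd index, and these survive every small perturbation of f. It is shown that finding a point of a surviving component is PSPACE-complete, already on the square. For bimatrix games, it is likewise PSPACE-complete to find an equilibrium in a Mertens-stable set, or in a component which contains a Kohlberg–Mertens stable set. If f is promised to have finitely many fixed points, finding one of odd index is complete for ⊕P under Turing reductions.

## 1. Introduction

Eaves [6] showed that a nondegenerate piecewise linear self-map of a polytope has an odd number of fixed points, that they persist under perturbation, and that pivoting finds one. He treated a degenerate f by passing to (1−ε)f + εr for a point r. The fixed point so obtained need not persist, since another r may destroy it. We determine the cost of finding one that does.

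Let C = [0,1]ⁿ, with the maximum norm. A *circuit* is a list of gates max(0, L), where L is a rational affine function of the inputs and earlier gates. Its outputs are such affine functions too. Circuits can therefore form sums, rational multiples, maxima and minima. We apply [s] = min(1, max(0, s)) to all inputs and outputs of a circuit for f, so that f maps Rⁿ into C.

A connected component K of the fixed point set is *stable* if, for each neighborhood U of K, every continuous self-map of C close enough to f has a fixed point in U. It is *weakly stable* if this holds for the maps (1−ε)f + εr, for each r in C and all small ε > 0. We call a search problem PSPACE-complete if it can be solved in polynomial space and a quantified Boolean formula can be decided in polynomial time from any answer to one instance.

**Theorem 1:** Given a circuit for f, a point of a stable component can be found in polynomial space. For n = 2 and any fixed d < 1/2, it is PSPACE-hard to find a point within distance d of a weakly stable component.

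The center of the square achieves distance 1/2. The proof also applies to strategic stability in the sense of [12] and [17]; the definitions are recalled in Section 5.

**Theorem 2:** Given a rational bimatrix game, each of the following is PSPACE-complete: to find an equilibrium

(a) in a component which contains a Kohlberg–Mertens stable set;

(b) in a Mertens-stable set;

(c) in an essential component.

By comparison, finding an arbitrary fixed point of f, or a Nash or proper equilibrium of a bimatrix game, is PPAD-complete [7], [3], [20]. Finding an equilibrium of positive index is PPADS-complete [13]. These problems reduce to searches with checkable answers. Unless NP = PSPACE, no polynomial time checkable certificate can both exist for every game and guarantee (a). Wilson [24] computes a weaker kind of stable set by pivoting, and Vermeulen and Jansen [23] give finite procedures for stable sets. We know of no earlier hardness result for (a)–(c) beyond PPAD.

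The closest work is that of Goldberg, Papadimitriou and Savani [9]. They prove it PSPACE-hard to find the particular solution at which a path-following method stops. There the near end of the path is known and the far end is sought. Here any point of any stable component is accepted, so all such points must be hard to find.

We borrow the series-parallel encoding of formulas in a grid (see [2], and [1] for the PSPACE-hardness of succinct Hex). Bit extraction and exact interpolation by circuits follow ideas of [4] and [8]. The passage from circuits to imitation games follows [16] and [15].

## 2. Parity Principle

Put h(z) = z − f(z) on Rⁿ. The *index* of a component K is the Brouwer degree of h over 0 on a small neighborhood of K. Call K *odd* if its index is odd. Since f is bounded, the indices sum to 1, so an odd number of components are odd. By invariance of degree,

odd ⇒ stable ⇒ weakly stable.

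These facts are classical [11], [18]. We need them in a countable form.

A *pattern* σ specifies, for each gate, whether its argument is positive. The patterns partition Rⁿ into convex sets R_σ, defined by strict and weak linear inequalities. On R_σ the map h agrees with an affine map h_σ. These data can be computed from σ in polynomial time. Let P_σ be the polytope obtained by making the inequalities weak and adding the equation h_σ = 0. The fixed point set is the union of the P_σ, so it has finitely many components, each path connected.

Let ρ(ε) = (ε, ε², …, εⁿ). Call σ *complete* if h_σ is invertible and h_σ⁻¹(ρ(ε)) lies in R_σ for all small ε > 0. This can be tested in polynomial time, because each inequality is decided by the first nonzero coefficient of a polynomial in ε. For complete σ, the point z_σ = h_σ⁻¹(0) lies in P_σ.

The curve ρ meets each hyperplane finitely often. For small ε it therefore misses the images of all boundaries of the R_σ, and the images of those R_σ on which h_σ is singular. The solutions of h(z) = ρ(ε) are then regular, and there is one for each complete pattern. They tend to the points z_σ. Counting them gives our principle:

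*A component is odd exactly when it contains z_σ for an odd number of complete patterns σ.*

## 3. The Theorem and Proof

The hardness in Theorem 1 follows from the next statement on taking θ < 1/2 − d, since deciding quantified Boolean formulas is PSPACE-complete [21]. Write points of the square as (t, x), with t horizontal.

**Theorem 3:** Fix 0 < θ < 1/2. From a quantified Boolean formula one can construct, in polynomial time, a circuit for a map

f(t, x) = (t, [x + g(t, x)])

with the following properties. Exactly one component K of the fixed point set meets both sides t = 0 and t = 1, and K is the only weakly stable component. It lies in x ≥ 1 − θ if the formula is true, and in x ≤ θ if the formula is false.

*Boards.* Consider rectangular arrays of signs, in which paths move by horizontal and vertical steps. A *plus crossing* is a path of + entries from the first column to the last. A *minus crossing* is a path of − entries from the top row to the bottom row. To *frame* an array, add a row of − above and below it, and then a column of + on each side. Framing preserves crossings of either kind.

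We assign to each closed prenex formula a framed array, which has a plus crossing if the formula is true and a minus crossing if it is false.

- With no quantifiers left, frame the single entry + or −, according to the truth value.
- For ∀p φ(p), put the arrays of φ(0) and φ(1) side by side, and frame. Two plus crossings are joined through the adjacent + columns, and either minus crossing suffices.
- For ∃p φ(p), put one array above the other, and frame. Either plus crossing suffices, and two minus crossings are joined through the adjacent rows.

Make the final array square by repeating a row or column, and frame it again. Call the result X, and let it be M × M. The number M is at most exponential in the length of the formula. Any one entry is found in polynomial time by descending the recursion.

Let X′ be the transpose of X, with its upper left entry changed to −. Form an array W by stacking, from top to bottom:

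1. a row of −;
2. the array X;
3. ⌈M/θ⌉ copies of the row (−, …, −, +);
4. the array X′.

Spread W on an evenly spaced grid over the unit square. Then X lies in x ≥ 1 − θ and X′ lies in x ≤ θ. The figure shows W. The marks a₁, a₂, a₃ and b₁, b₂, b₃ are the sign changes on its two sides.

```
        - - - - - - -
   a1                   b1
        + - - - - - +
        +     X     +
        + - - - - - +
   a2
        - - - - - - +
        - - - - - - +
        - + + + + + +
                        b2
        -     X'    -
   a3                   b3
        + + + + + + +
```

*The components.* Let g be any continuous piecewise linear function which has the signs of W at the grid points, no zero on a grid edge with equal signs, and one zero on each other grid edge. Then g is positive on the bottom of the square and negative on the top. So the fixed points of f are exactly the zeros of g. Those on the boundary are the six points aᵢ, bᵢ.

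Every fixed point of (1−ε)f + εr has t = r₁. Hence a weakly stable component meets both sides of the square. By Section 2, a weakly stable component exists. Let K be any component which meets both sides. We use the fact that two paths in the square must meet if their ends alternate around the boundary.

Suppose the formula is true. The plus crossing of X is joined to the top row of X′ along the right side. The transposed crossing joins that row to the bottom. The changed corner does no harm, since the entry below it is −, so the crossing leaves the top row elsewhere.

Thus a connected polygonal set, on which g > 0, touches the left side between a₁ and a₂, the right side between b₁ and b₂, and the bottom. It separates the three pairs

{a₁, b₁}, {a₂, a₃}, {b₂, b₃}

from one another. So K contains a₁, and K is unique. Moreover, K has no point below the rows of X. Otherwise a path in K from a₁ to that point, continued straight down, would reach the bottom without meeting the plus crossing of X.

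Suppose the formula is false. The minus crossing of X joins the top of the square to the middle rows. These are joined, along the left side, to the transposed minus crossing, which runs through X′ from left to right. We obtain a connected polygonal set, on which g < 0, that separates the pairs

{a₁, a₂}, {b₁, b₂}, {a₃, b₃}.

So K contains a₃, and K is unique. By the argument just used, K has no point above the rows of X′.

*The circuit.* It remains to compute such a g with polynomially many gates. Use coordinates (u, v) in which the grid points are pairs (i, j) of positive integers. Let wᵢⱼ = ±1 be the entries of W, and put

Bᵢⱼ = max(0, 1 − (4/3) max(|u − i|, |v − j|)),  g = Σ wᵢⱼ Bᵢⱼ.

On a grid edge only the bumps of its two ends can be positive, and at least one is. So g has the required signs and zeros.

Split the sum into four parts according to the parities of i and j. Consider one part, with i ≡ α (mod 2), where α is 0 or 1. Its bumps have disjoint supports; let B be their sum. Choose m so that all grid indices are below 2ᵐ.

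Start with s = u − α, and replace s by |s − 2ˡ| for l = m, …, 1. These reflections preserve the distance to the even integers, and they end with 0 ≤ s ≤ 2. So min(s, 2 − s) is the distance from u to the nearest integer of parity α. Doing the same for v, we compute B exactly.

If B > 0, then |u − i| < 3/4 for some i = 2k + α. Hence s = (u − α + 1)/2 lies between k + 1/8 and k + 7/8. For l = m, …, 0, compute βₗ = [8(s − 2ˡ)] and subtract 2ˡβₗ from s. The βₗ are exactly the binary digits of k. Treat v in the same way.

Now simulate a Boolean circuit for wᵢⱼ, using min, max and 1 − s. This gives numbers β⁺ and β⁻ which always lie in [0,1]. Whenever B > 0, they are the indicators of wᵢⱼ = 1 and wᵢⱼ = −1. The part of g under consideration therefore equals

min(B, β⁺) − min(B, β⁻)

everywhere, including where B = 0. This proves Theorem 3. ∎

## 4. The Algorithm

Form a graph whose nodes are the patterns with P_σ nonempty, two being adjacent if their polytopes meet. Its components correspond to those of the fixed point set. Adjacency is decided by linear programming, so connectivity is decided in polynomial space by Savitch's method [19].

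Run through the complete patterns σ. For each, count the complete patterns in its component. When the count is odd, output z_σ. By Section 2 this happens for some σ, and z_σ then lies in an odd, hence stable, component. This completes the proof of Theorem 1. ∎

For n = 1 an NP oracle suffices. The least z_σ is the infimum of the set where h > 0. So h passes from negative to positive across its component, which therefore has index 1.

## 5. Games and Stability

Let (A, B) now be the payoff matrices of a game, with mixed strategies p and q. A *tremble* is a pair τ = (τ¹, τ²) of nonnegative vectors. In the perturbed game G(τ), the row player replies to q + τ² and the column player to p + τ¹. After normalization these are the strategy perturbations of [12]. Let Δ_δ be the set of trembles in which each of τ¹, τ² has sum at most δ.

Call a closed set of equilibria *robust* if, for each of its neighborhoods, there is a δ > 0 such that every G(τ) with τ in Δ_δ has an equilibrium in that neighborhood. By taking limits, it makes no difference whether τ is required to be strictly positive. A *Kohlberg–Mertens stable set* is a minimal robust set. By Zorn's lemma, a component contains one exactly when it is robust.

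A component is *essential* if all games with sufficiently close payoffs have an equilibrium arbitrarily near it. Essential components are robust, since a tremble amounts to a small change of payoffs.

Let S be a closed semialgebraic set of pairs (τ, z), with z an equilibrium of G(τ). Write S_δ and ∂S_δ for its parts over Δ_δ and ∂Δ_δ. Suppose that, for all small δ,

1. S_δ ∖ ∂S_δ is connected and dense in S_δ;
2. the projection (S_δ, ∂S_δ) → (Δ_δ, ∂Δ_δ) is nonzero in homology.

The fibers of such sets over τ = 0, and their Hausdorff limits, are the *Mertens-stable sets* [17]. They are connected by condition 1. They are robust because condition 2 forces the projection to be onto.

Thus in each case of Theorem 2 the answer lies in a robust component. A Kohlberg–Mertens stable set may itself be spread over several components, and we claim nothing about finding a point of such a set.

*Proof of hardness.* Take g from Theorem 3 with θ = 1/3. Form the following system, in the order shown:

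- d₀ = max(0, −1) and d₁ = max(0, −1);
- t = max(0, 1 − c₁) and x = max(0, 1 − c₂);
- the gates of the circuit for g(t, x);
- c₁ = max(0, 1 − t + d₀ − d₁) and c₂ = max(0, 1 − x − g);
- y = max(0, Λ(2x − 1)), for a constant Λ chosen below.

Write it as zᵢ = max(0, Lᵢ(z)) for i = 1, …, m. It implies

t = [t − d₀ + d₁],  x = [x + g(t, x)],

so each solution gives a fixed point of f.

Give both players the strategies 0, 1, …, m. Make each Lᵢ linear by multiplying its constant term by q₀. Let B be the identity matrix, and define A by

(Aq)₀ = 0,  (Aq)ᵢ = Lᵢ(q) − qᵢ.

Consider an equilibrium. If qᵢ > 0, then pᵢ is a largest coordinate of p. So pᵢ > 0, and row i is a best reply. Comparing it with row 0 gives qᵢ ≤ Lᵢ(q) when i ≥ 1.

If q₀ were 0, going down the list would now show that every qᵢ is 0. So q₀ > 0, and the best payoff of the row player is 0. Hence qᵢ ≥ Lᵢ(q) for all i ≥ 1, with equality when qᵢ > 0. That is, z = q/q₀ solves the system. We thus have a continuous map (p, q) ↦ (t, x) from the equilibria to the fixed points of f.

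Take a robust component, and let the only tremble be a small weight on column d₁. The perturbed game has an equilibrium near the component, so q₀ > 0 there. The preceding argument shows that (q + τ²)/q₀ satisfies every equation except the one for d₁, and that its coordinate d₁ is positive. Then t = [t + d₁], which forces t = 1. A tremble on column d₀ forces t = 0 in the same way.

Let the trembles tend to zero. The image of the component is then a connected set of fixed points which meets both sides. It lies in the component K of Theorem 3.

Bounding the gates one at a time gives a number D, of polynomial length, that exceeds 1 plus the sum of all variables other than y in any solution. Put Λ = 300D. If the formula is true, then x ≥ 2/3 and y ≥ 100D, so column y has probability above 0.99 throughout every robust component. If the formula is false, that probability is 0. This proves hardness in all three cases.

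*Proof of the upper bounds.* Let π be Euclidean projection onto a probability simplex. The equilibria of G(τ) are the fixed points of the map of [10],

f_τ(p, q) = (π(p + A(q + τ²)), π(q + Bᵀ(p + τ¹))).

Here π(v)ᵢ = max(0, vᵢ − c), where c is the maximum over k of (sₖ − 1)/k, and sₖ is the sum of the k largest coordinates of v. A sorting network therefore gives a circuit for f_τ, with τ among its inputs. A small change of payoffs changes f₀ uniformly little, so a stable component of f₀ is essential. Section 4 now settles (a) and (c).

For (b), form the polytopes P_σ in the variables (τ, z), with τ in Δ₁. Call a polytope *live* if it has a point with τ = 0 and a point with τ strictly positive. Join two live P_σ if their intersection is live. For each component of this graph, let S be the union of its polytopes.

For small δ, a P_σ or pairwise intersection which is not live has no point over the interior of Δ_δ. In a live one, the points over the interior form a nonempty convex set, dense in its part over Δ_δ. So each S satisfies condition 1. Also, over the interior of Δ_δ, the sets S partition the graph of the equilibria into finitely many relatively closed sets. The total index of the fiber of S is therefore a constant i(S) there, and these constants sum to 1.

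If i(S) ≠ 0, then S satisfies condition 2. To see this, put S° = S_δ ∖ ∂S_δ, let n be the number of coordinates of z, and let k = dim Δ_δ. Choose an open set U in (int Δ_δ) × Rⁿ which meets the graph exactly in S°. The map z − f_τ(z) pulls the generator of Hⁿ(Rⁿ, Rⁿ ∖ 0) back to a class in Hⁿ(U, U ∖ S°). By Alexander duality this group is H_k(S_δ, ∂S_δ). The class projects to ±i(S) times the generator of H_k(Δ_δ, ∂Δ_δ), as is seen by restricting to one fiber. (This is the fixed point transfer of [5].)

Finally, apply Section 2 to f_τ with τ = (ε, ε², …) and ε small. Each inequality in the test for completeness is affine in (τ, ρ). Its sign is that of its first nonzero coefficient, in the order: constant term, τ, ρ. So the test still takes polynomial time. A complete P_σ has a point over the interior of Δ_δ, and so is live.

As in Section 4, we find in polynomial space a component of the graph with an odd number of complete patterns. Its i(S) is odd. Any point with τ = 0 in one of its polytopes lies in a Mertens-stable set, and linear programming finds one. ∎

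## 6. Isolated Fixed Points and Extensions

The maps of Section 3 have curves of fixed points. With finitely many fixed points, the problem becomes one of counting. Recall that the standard complete problem for ⊕P asks whether a Boolean formula has an odd number of satisfying assignments.

**Theorem 4:** For circuits promised to have finitely many fixed points, an odd fixed point can be found in polynomial time with a ⊕P oracle. Finding one is ⊕P-hard even when n = 2 and there are exactly two fixed points, known in advance. For these maps a stable fixed point cannot be found in randomized polynomial time unless NP = RP.

*Proof.* Encode each z_σ canonically by a string of fixed polynomial length. Choose the bits one at a time, keeping odd the number of complete patterns whose strings begin with the bits chosen. By Section 2 the resulting point is odd.

Conversely, let a formula have N satisfying assignments, and put e = (0, 1). For each assignment list four vectors. They are e, (−1, 0), (0, −1), (1, 0) if it is satisfying, and four copies of e otherwise. End the list with e.

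Apply the interpolation of Section 3, in one variable, to each coordinate; it works equally for entries 0. We get a circuit for a loop γ: [0,1] → R² ∖ 0 which begins and ends at e and has winding number N. Multiply every constant term in the circuit for γ − e by a new input w. This gives a circuit for

Γ(u, w) = w(γ(u/w) − e),  0 ≤ u ≤ w,

with Γ(0, 0) = 0. For (x, y) in R², put w = max(0, 1 − |y|) and u = min(w, max(0, x)). Define

h(x, y) = (x − u, min(1 + y, |1 − y|)) + Γ(u, w).

The map f = id − h takes values in [−3, 3]², which we rescale to the unit square.

On the triangle 0 ≤ x ≤ 1 − |y| we have h = wγ(u/w) when w > 0. Outside the triangle, Γ = 0 and h ≠ 0. So the fixed points are (0, 1) and (0, −1).

Without Γ, the second coordinate of h is nonnegative near (0, 1), and the index there is 0. Adding Γ inserts the loop γ into the image of a small counterclockwise circle about that point. Hence the two indices are N and 1 − N, and the odd fixed point reveals the parity of N.

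An interior fixed point of index 0 is not stable, since h extends from a small circle to its disk with small nonzero values. If N is 0 or 1, a stable fixed point therefore reveals N. By [22], deciding this in randomized polynomial time implies NP = RP. ∎

We close with three consequences of the proofs.

*Generic two-player trees.* Suppose a bimatrix game has finitely many equilibrium payoff pairs. This holds for the normal form of a game tree with perfect recall and generic payoffs [14]. The payoffs are then constant on components. Encoding the payoff pair of z_σ in place of z_σ, we find the payoffs of an odd component with a ⊕P oracle, in time polynomial in the size of the normal form.

*Ties in payoffs.* With three players, the hardness of finding Mertens-stable strategies does not depend on ties. Let a third player either end the game, receiving 1, or choose λ in {0, 1}, receiving 0. In the latter case the other two play the game of Section 5 without seeing λ, with the equation for t replaced by t = max(0, λ).

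A strictly positive tremble determines the conditional mean of λ, and every value in (0, 1) occurs. The equilibria for that mean give zeros of g with t equal to it. A Mertens-stable set is connected and robust, and consists of limits of equilibria under strictly positive trembles. Its image is thus a connected set of zeros which meets both sides, and so it lies in K.

Now change the terminal payoffs by a sufficiently small amount. Ending the game remains strictly dominant. By compactness the image stays near the zero set of g and comes near both sides. Being connected, it stays near K. So for an open set of terminal payoffs, every Mertens-stable equilibrium gives column y probability above 1/2 exactly when the formula is true. This statement concerns play off the equilibrium path.

*Triangulations.* In the setting of [6], f is linear on the simplexes of a triangulation and is read one vertex at a time. Triangulate the grid of W with θ = 1/3; it has Θ(M²) vertices. Let g interpolate the signs of W linearly, scaled by the spacing of the rows.

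For X take the frame of the following square array of odd size. The odd columns are +. Each even column is − except for one entry, alternately at the top and at the bottom. This array has a plus crossing. Changing any interior entry of an interior odd column creates a minus crossing, and so moves K from the top third of the square to the bottom third.

There are Ω(M²) such changes, and they affect disjoint pairs of vertices. An algorithm that finds a point of a weakly stable component with probability at least 2/3 must, on the unchanged input, read a vertex of each pair with probability at least 1/3. It therefore reads a fixed fraction of all vertices on average. This bound needs no assumption from complexity theory.
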